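# Five Passes Are Enough: A Tight Rate for the Inexact Dual Augmented Lagrangian Method in CRF Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact dual augmented Lagrangian method (IDAL) of Hu and Obozinski (2018) learns a conditional random field (CRF) by alternating random clique updates with multiplier updates. Let $n$ be the number of cliques, $\pi$ the rate of the inner solver, and $\kappa$ the rate of the exact outer iteration. Their analysis requires about $\pi^{-1}\log(12/\kappa)$ clique updates per multiplier update, and $O(\pi^{-1}\kappa^{-1}\log(12/\kappa))$ clique updates to reduce the error by a constant factor. We prove that $5n$ clique updates per multiplier update suffice, with the full multiplier step and whatever the conditioning. A constant reduction of the error then costs $O(\pi^{-1}+n\kappa^{-1})$ clique updates. Under our assumptions, both bounds are optimal for IDAL up to absolute constants. The analysis also dispenses with a global error bound that cannot hold for CRFs.

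## 1 Introduction

Gradient methods for training a graphical model call an inference routine at every step. Dual formulations over the local polytope avoid this cost. Once the marginalization constraints are moved into the objective, the mean parameters can be updated one clique at a time (Meshi et al., 2015; Yen et al., 2016).

IDAL (Hu and Obozinski, 2018) treats these constraints with an augmented Lagrangian. Each epoch consists of $T$ warm-started steps of stochastic dual coordinate ascent (SDCA; Shalev-Shwartz and Zhang, 2016), followed by one multiplier step. Their Lemma 1 and Corollary 4 give the rate $\kappa\pi/(2\log(12/\kappa))$ per clique update, with $T\approx\log(\kappa/12)/\log(1-\pi)$. This value of $T$ depends on an unknown error bound constant and can amount to many passes over the data. Their experiments use $T=n/2$ instead.

We show that the inner problems need not be solved to any prescribed relative accuracy.

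1. IDAL converges linearly for every $T\ge5n$. Any smaller $T$ also works if the multiplier step is scaled by $T/(5n)$.
2. For $T\le 5n$ and this step, the rate per clique update is of order $\min\{\pi,\kappa/n\}$. This improves the earlier rate by a factor of order $\log(12/\kappa)/(\kappa+n\pi)$.
3. With the full step and $T<(n-1)\log3$, the expected error can grow exponentially. No constant choice of $T$ and of the step improves the order of the rate.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem and the algorithm, and Section 5 states the results. All proofs are in the supplementary material.

## 2 Related Work

Inexact multiplier methods are commonly stabilized by a small multiplier step or by an accurate inner solve. In Hong and Luo (2017), Yen et al. (2016) and Gidel et al. (2018), the admissible step depends on problem constants. In Li and Qu (2019) and Cipolla and Gondzio (2021), the number of inner steps depends on the conditioning of the subproblem.

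Single-loop methods update the multiplier after every block. Gao et al. (2019) use a step of order $1/n$ and prove an ergodic sublinear rate. Linear rates under forms of metric subregularity are given by Latafat et al. (2019), Alacaoglu et al. (2020) and Zhu and Zhao (2020). Fercoq (2023) shows that bounds based on this assumption can be far from the true rate. These analyses do not cover a full multiplier step computed from the last of many block updates. Our potential function has the same form as those of Gao et al. and of Zhu and Zhao.

For smooth strongly convex objectives with affine constraints, rates equal to the minimum of a primal rate and a dual rate are known (Salim et al., 2022; Condat and Richtárik, 2023; Fercoq, 2023, Proposition 6). The simplex constraints of a CRF violate that smoothness. For nonsmooth problems, growth conditions have been exploited through restarts (Necoara and Fercoq, 2019; Fercoq, 2023; Xiao and Liu, 2026). IDAL uses no restarts, averaging or momentum.

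The closest work is that of Hu and Obozinski (2018), whose formulation, algorithm and constants we keep. Our proofs compare the current iterate with conditional expectations of future iterates. Related devices are the comparison with earlier iterates of Shamir and Zhang (2013) and the noncausal multipliers of Zames and Falb (1968).

## 3 CRF Learning

### 3.1 The relaxed problem

Let $\mu=(\mu_c)_{c=1}^n$ collect the clique marginals, and let $A\mu=0$ be the marginalization constraints. With the Gini entropy surrogate, the dual learning problem is
$$\min_\mu\ F(\mu):=f(\mu)+g(\mu)\quad\text{subject to}\quad A\mu=0,\qquad g(\mu):=\sum_c g_c(\mu_c),\tag{1}$$
where
$$f(\mu)=\tfrac1{2\lambda}\|\Psi\mu\|^2-\langle\ell,\mu\rangle,\qquad g_c(\mu_c)=\gamma(\|\mu_c\|^2-1)+\iota_{\triangle_c}(\mu_c).\tag{2}$$
Here $\Psi$ is the feature matrix, $\ell$ is the loss vector, $\iota_{\triangle_c}$ is the indicator function of the simplex, and $\lambda,\gamma>0$. The weights are recovered as $w(\mu)=-\Psi\mu/\lambda$. The primal objective is
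$$P(w)=\tfrac\lambda2\|w\|^2+\max_{A\mu=0}\{\langle\ell+\Psi^\top w,\mu\rangle-g(\mu)\}.$$

Unless (2) is invoked, we assume only that $f$ is convex and differentiable, that each $g_c$ is proper, closed and $\sigma_c$-strongly convex with $\sigma_c>0$, and that (1) has a saddle point. We denote the solution by $\mu^\star$.

### 3.2 The augmented Lagrangian

Fix $\rho>0$ and put $B=A/\sqrt\rho$. We rescale the multiplier $\xi$ of Hu and Obozinski as $y=-\sqrt\rho\,\xi$ and define
$$\Phi_y(\mu):=F(\mu)-F(\mu^\star)+\langle y,B\mu\rangle+\tfrac12\|B\mu\|^2 .$$
Their outer and inner suboptimalities are
$$\Gamma(y):=-\min_\mu\Phi_y(\mu),\qquad \Delta(\mu,y):=\Phi_y(\mu)+\Gamma(y).$$
Let $Y^\star=\{\Gamma=0\}$ be the set of optimal multipliers, $\Pi$ the projection onto it, and $\operatorname{dist}(y)=\|y-\Pi y\|$.

Write $h_y=\Phi_y-g$ for the smooth part, and assume that $\nabla_ch_y$ is $L_c$-Lipschitz in $\mu_c$, with $L_c>0$. Set
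$$\langle u,v\rangle_L:=\sum_c(L_c+\sigma_c)\langle u_c,v_c\rangle,\quad |v|^2:=\langle v,v\rangle_L,\quad \pi:=\min_c\frac{\sigma_c}{n(\sigma_c+L_c)},\quad a:=n\pi .$$
For $y^\star\in Y^\star$, the point $\mu^\star$ minimizes $F+\langle y^\star,B\,\cdot\rangle$. Therefore
$$\Phi_{y^\star}(\mu)\ge\max\{\tfrac12\|B\mu\|^2,\ \tfrac a2|\mu-\mu^\star|^2\},\qquad \Phi_y(\mu)\ge-\tfrac12\|y-y^\star\|^2.\tag{3}$$

### 3.3 The error bound

We assume that, for some $\kappa\in(0,1]$ and $R\in(0,\infty]$,
$$\Gamma(y)\ge\tfrac\kappa2\min\{\operatorname{dist}(y),R\}^2\quad\text{for all }y.\tag{4}$$

Hu and Obozinski use $\|\nabla\Gamma\|^2\ge2\kappa\Gamma$ on the whole space (their Lemma D.3). This implies (4) with the same $\kappa$ and $R=\infty$ (Karimi et al., 2016, Theorem 2). For a CRF with nontrivial constraints, however, $\nabla\Gamma$ is bounded while $\Gamma$ is not, so their inequality can hold only locally.

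Condition (4) does hold for (2), for every finite $R$ and some $\kappa=\kappa(R)>0$. Indeed, $\Gamma$ is convex and piecewise quadratic (Rockafellar and Wets, 1998, Theorem 11.14). Such a function satisfies $\operatorname{dist}(y)\le C(\Gamma(y)+\sqrt{\Gamma(y)})$ on the whole space (Li, 1995). Hence, for some $c>0$,
$$\Gamma(y)\ge c\,\operatorname{dist}(y)^2/(1+\operatorname{dist}(y)).\tag{5}$$

## 4 Algorithm

**IDAL.** Choose $T\ge1$, $\eta>0$, $\mu_0\in\operatorname{dom}g$ and $y_0$. For $t=0,1,\dots$:

1. Set $z_0=\mu_t$.
2. For $k=0,\dots,T-1$, draw a clique $c$ uniformly and independently. Obtain $z_{k+1}$ from $z_k$ by replacing block $c$ with $\operatorname{Prox}_{g_c/L_c}\big(z_{k,c}-L_c^{-1}\nabla_ch_{y_t}(z_k)\big)$.
3. Set $\mu_{t+1}=z_T$ and $y_{t+1}=y_t+\eta B\mu_{t+1}$.

We call $\eta=1$ the *full step*. It gives Algorithms 1 and 2 of Hu and Obozinski with $L_d=\rho$, the smoothness constant supplied by their Lemma D.1. We write $\theta=T/n$ for the number of passes per epoch.

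## 5 Convergence Analysis

### 5.1 Conditions for linear convergence

The multiplier step uses the last residual $Bz_T$, whereas the standard analysis of coordinate descent controls sums over the epoch. The first lemma connects the two without any condition number.

**Lemma 1** (Control of the last residual). *In an epoch with multiplier $y$,*
$$\frac1n\sum_{k=0}^{T-1}\mathbb E\Big[\Phi_y(z_k)-\Phi_y(z_T)+\tfrac12\|Bz_k\|^2\Big]\ \ge\ \frac{\theta^2}{4(1+\theta)}\,\mathbb E\|Bz_T\|^2 .$$

In Sections 5.1 and 5.2 we assume
$$0<\eta\le\min\{1,\theta/5\},\tag{6}$$
and we set
$$m:=\frac\theta\eta\ge5,\qquad \omega:=\min\Big\{1,\ 1+\frac{\theta}{2(1+\theta)}-\eta\Big(1+\frac2\theta\Big)\Big\}.$$
Then $\omega\ge1/60$. To see this, take the largest admissible $\eta$. The second expression in the minimum is concave in $\theta$ on $(0,5]$, has endpoint values $3/5$ and $1/60$, and increases afterwards. In the same way, $\omega\ge1/4$ if also $\eta\le\theta/10$.

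For $y^\star\in Y^\star$, define
$$V^{y^\star}(\mu,y):=\tfrac m2\|y-y^\star\|^2+\Phi_y(\mu)+\tfrac12|\mu-\mu^\star|^2,\qquad V_t:=V^{\Pi y_t}(\mu_t,y_t).$$
Thus $V_t$ is the minimum of $V^{y^\star}(\mu_t,y_t)$ over $y^\star\in Y^\star$. By (3),
$$V^{y^\star}(\mu,y)\ge\tfrac{m-1}2\|y-y^\star\|^2+\tfrac12|\mu-\mu^\star|^2.\tag{7}$$

**Lemma 2** (Stability). *Let an epoch map $(\mu,y)$ to $(\mu^+,y^+)$. For every $y^\star\in Y^\star$,*
$$\mathbb E V^{y^\star}(\mu^+,y^+)\le V^{y^\star}(\mu,y)-\omega\theta\,\mathbb E\Phi_{y^\star}(\mu^+).$$
*In particular, $(V_t)$ is a nonnegative supermartingale.*

**Theorem 1** (Linear convergence). *Assume (4) and (6), and let*
$$K:=\frac{200}{\omega\min\{\pi T,\eta\kappa\}},\qquad \bar V:=\frac{mR^2}2 .$$

*(a) The event $\Omega=\{V_t\le\bar V\text{ for all }t\}$ has probability at least $1-V_0/\bar V$, and $\mathbb E[V_t\mathbf 1_\Omega]\le e^{1-t/K}V_0$. In particular, if $R=\infty$,*
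$$\mathbb EV_t\le e^{1-t/K}V_0 .$$

*(b) If $0<\epsilon<V_0\le\bar V$, the first epoch with $V_t\le\epsilon$ has expectation at most $K\lceil\log(V_0/\epsilon)\rceil$.*

*(c) From every starting point, $\limsup_t t^{-1}\log V_t\le-1/K$ almost surely.*

The case $R=\infty$ covers the hypothesis used by Hu and Obozinski. For a CRF, part (b) applies from any starting point with $R=\sqrt{2V_0/m}$. Part (c) applies with the growth constant of an arbitrarily small neighborhood of $Y^\star$.

In all three parts, a factor $e$ costs $KT$ clique updates. Substituting the step into $K$ gives the following bound.

**Corollary 1.** *If $1\le T\le5n$ and $\eta=T/(5n)$, then*
$$KT=\frac{200}\omega\max\Big\{\frac1\pi,\frac{5n}\kappa\Big\}=O\Big(\frac1\pi+\frac n\kappa\Big).$$
*This includes $T=5n$ with the full step.*

### 5.2 Convergence results for CRFs

The potential bounds the dual suboptimalities, the infeasibility and the primal error.

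**Corollary 2.** *Every inner iterate $z$ of epoch $t$ satisfies $\Delta(z,y_t)+\Gamma(y_t)\le V_t$, and $\|A\mu_t\|^2\le\frac52\rho V_t$. For the CRF problem (2),*
$$P(w(\mu_t))-\min P\le(1+1/\pi)V_t.$$

Decreasing $\rho$ improves $\kappa$ and worsens $\pi$. Since the two costs now add, they can be balanced. Let $d_\infty(\xi)=\max_\mu\{\langle\xi,A\mu\rangle-F(\mu)\}$ be the unaugmented dual function. Let $\Psi_c$ and $A_c$ be the column blocks of clique $c$, take $L_c=\|\Psi_c\|^2/\lambda+\|A_c\|^2/\rho$, and put
$$\alpha=\max_c\frac{\|\Psi_c\|^2}{\lambda\sigma_c},\qquad\beta=\max_c\frac{\|A_c\|^2}{\sigma_c}.$$

**Corollary 3.** *Suppose that $d_\infty(\xi)-\min d_\infty\ge\frac\nu2\min\{\operatorname{dist}(\xi,\arg\min d_\infty),R'\}^2$ for all $\xi$. Then (4) holds with $\kappa=\nu/(\nu+\rho)$ and $R=\sqrt\rho R'$. With $T=5n$, $\eta=1$ and $\rho=\sqrt{\beta\nu}$,*
$$KT=O\big(n(1+\alpha+\sqrt{\beta/\nu})\big).$$

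With the same constants, the product $1/(\pi\kappa)$ in the earlier bound is at least $n\beta/\nu$ for every $\rho$.

For CRFs, linear convergence in expectation also holds without restriction to $\Omega$, although we do not quantify that rate.

**Proposition 1.** *For problem (2), under (6), and from any starting point, there are $C,c>0$ such that $\mathbb EV_t\le Ce^{-ct}$ for all $t$.*

### 5.3 Lower bounds

Let $\mathcal E_t=\mathbb E[\Delta(\mu_t,y_t)+\Gamma(y_t)]$.

**Theorem 2.** *Let $n\ge2$, $0<\pi\le1/(2n)$ and $0<\kappa\le1/16$. There is a quadratic instance of (1) with these constants and $R=\infty$ such that the following holds for every $T\ge1$ and $\eta>0$. Put $q=(1-1/n)^T$.*

*(a) If $(1-n\pi)\eta>2(1-q)/(1+q)$, then $\limsup_t\mathcal E_t^{1/t}>1$ for some starting point.*

*(b) For some starting point, $\limsup_t\,(tT)^{-1}\log\mathcal E_t\ge-32\min\{\pi,\kappa/n\}$.*

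If $T<(n-1)\log3$, then $q\ge e^{-T/(n-1)}>1/3$, so the full step falls under (a) once $\pi$ is small enough. This range includes $T=n/2$. More generally, no step larger than $2\min\{1,\theta\}$ is safe on all instances, so (6) has the right order for every $T$. Part (b) matches Corollary 1.

### 5.4 Discussion

Theorem 1 uses strong convexity only through (3). It therefore remains valid when some $\sigma_c$ vanish, provided (3) holds for some $a>0$ and $\pi$ is read as $a/n$. This covers the setting of Proposition 3 of Hu and Obozinski, which they introduce for tree-reweighted surrogates.

The results have three limitations.

- The constant in $K$ is not optimized. Our bound is numerically smaller than the earlier one only when both $\kappa$ and $n\pi$ are small.
- The instance in Theorem 2 satisfies the assumptions of both analyses, but it is not a CRF.
- Theorem 2 concerns IDAL with constant parameters, not all algorithms. An accelerated inner solver offers another route to a square root in $\beta/\nu$ and can also improve the dependence on $\alpha$. Corollary 3 shows that the square root in $\beta/\nu$ needs no momentum.

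## 6 Conclusion

A fixed number of passes between multiplier updates makes IDAL converge on every instance, and its cost is the sum of an inner term and an outer term. For large $n$, the least number of passes that always suffices for the full step lies between $\log3$ and $5$. Its exact value remains open.

# Supplementary Material

A random variable determined by finitely many draws takes finitely many values, so no integrability issue arises over a finite horizon.

## A Proofs of Lemmas 1 and 2

Fix an epoch that starts at $(\mu,y)$. Write $\Phi=\Phi_y$ and $h=h_y$. In this section, $\mathbb E_k$ is the expectation given the first $k$ draws of the epoch.

### A.1 One clique update

The following inequalities are standard (see Lu and Xiao, 2015). We retain the curvature of the penalty.

**Lemma A.1.** *For every $u\in\operatorname{dom}g$ determined by the first $k$ draws,*
$$\Phi(z_{k+1})+\tfrac12|z_{k+1}-z_k|^2\le\Phi(z_k),\tag{8}$$
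$$\mathbb E_k\big[\Phi(z_{k+1})+\tfrac12|z_{k+1}-u|^2\big]\le\Phi(z_k)+\tfrac12|z_k-u|^2-\tfrac1n\big[\Phi(z_k)-\Phi(u)+\tfrac12\|B(z_k-u)\|^2\big].\tag{9}$$

*Proof.* Write $z=z_k$ and $z^+=z_{k+1}$, and let $c$ be the drawn clique. The block $z_c^+$ minimizes the $(L_c+\sigma_c)$-strongly convex function
$$\varphi(v)=g_c(v)+\langle\nabla_ch(z),v-z_c\rangle+\tfrac{L_c}2\|v-z_c\|^2.$$
Hence $\varphi(z_c^+)\le\varphi(u_c)-\frac{L_c+\sigma_c}2\|u_c-z_c^+\|^2$. Block smoothness gives $\Phi(z^+)\le\Phi(z)-g_c(z_c)+\varphi(z_c^+)$. Together these yield
$$\Phi(z^+)+\tfrac12|z^+-u|^2\le\Phi(z)+\tfrac12|z-u|^2+g_c(u_c)-g_c(z_c)+\langle\nabla_ch(z),u_c-z_c\rangle .$$
Taking $u=z$ gives (8). For (9), average over $c$ and use the convexity of $h-\frac12\|B\cdot\|^2$. ∎

### A.2 Proof of Lemma 1

For $0\le s\le k<T$, define
$$\delta_k=\mathbb E[\Phi(z_k)-\Phi(z_T)],\qquad S_s=\sum_{k=s}^{T-1}\delta_k,\qquad M_s=\mathbb E_sz_T,\qquad j_s=n+T-s,$$
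$$e_{s,k}=\tfrac12\mathbb E\big[\|Bz_T\|^2-\|BM_s\|^2+\|B(z_k-M_s)\|^2\big],$$
with $S_T=0$ and $j_T=n$.

We first bound the mean displacement. The $n$ possible increments at a step lie in different blocks, so
$$|\mathbb E_k(z_{k+1}-z_k)|^2=\tfrac1n\mathbb E_k|z_{k+1}-z_k|^2.$$
The Cauchy–Schwarz and Jensen inequalities, followed by (8), give
$$\mathbb E|M_s-z_s|^2\le\frac{T-s}n\sum_{k=s}^{T-1}\mathbb E|z_{k+1}-z_k|^2\le\frac{2(T-s)}n\,\delta_s.\tag{10}$$

Jensen's inequality for the convex function $\Phi-\frac12\|B\cdot\|^2$ gives
$$\mathbb E\Phi(M_s)\le\mathbb E\Phi(z_T)-\tfrac12\mathbb E\big[\|Bz_T\|^2-\|BM_s\|^2\big].$$
Sum (9) over $k=s,\dots,T-1$ with $u=M_s$, drop $\frac12\mathbb E|z_T-M_s|^2$, and apply the last two bounds. After multiplication by $n$,
$$S_s+\sum_{k\ge s}e_{s,k}\le n\delta_s+(T-s)\delta_s=j_s(S_s-S_{s+1}).$$
Since $j_{s+1}=j_s-1$, this is equivalent to
$$\frac1{j_sj_{s+1}}\sum_{k\ge s}e_{s,k}\le\frac{S_s}{j_s}-\frac{S_{s+1}}{j_{s+1}}.$$
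Put $c_s=j_0/(j_sj_{s+1})$ and sum over $s$. We obtain
$$S_0\ge\sum_{k=0}^{T-1}\sum_{s\le k}c_se_{s,k},\qquad\text{where}\quad W_k:=\sum_{s\le k}c_s=\frac{j_0}{j_{k+1}}-1.\tag{11}$$

For vectors $b,b'$ and $W>0$, we have $\|b\|^2/W+\|b-b'\|^2\ge\|b'\|^2/(1+W)$. Apply this with $b=Bz_k$ and $b'=BM_s$. Since $\mathbb E\|BM_s\|^2\le\mathbb E\|Bz_T\|^2$, it follows that
$$e_{s,k}+\frac{\mathbb E\|Bz_k\|^2}{2W_k}\ge\frac{\mathbb E\|Bz_T\|^2}{2(1+W_k)}.$$
Multiply by $c_s$ and sum over $s\le k<T$. Using (11) and $W_k/(1+W_k)=(k+1)/(n+T)$,
$$S_0+\tfrac12\sum_{k<T}\mathbb E\|Bz_k\|^2\ge\frac{T(T+1)}{4(n+T)}\,\mathbb E\|Bz_T\|^2 .$$
Dividing by $n$ proves the lemma. ∎

### A.3 Proof of Lemma 2 and two related inequalities

For a fixed $u\in\operatorname{dom}g$, summing (9) over the epoch gives
$$(1+\theta)\mathbb E\Phi(\mu^+)+\tfrac12\mathbb E|\mu^+-u|^2+Q(u)\le\Phi(\mu)+\tfrac12|\mu-u|^2+\theta\Phi(u),\tag{12}$$
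where $Q(u)=\frac1n\sum_{k<T}\big(\delta_k+\frac12\mathbb E\|B(z_k-u)\|^2\big)\ge0$.

Let $r=B\mu^+$. We have $y^+=y+\eta r$ and $\langle y-y^\star,r\rangle=\Phi(\mu^+)-\Phi_{y^\star}(\mu^+)$. Therefore
$$V^{y^\star}(\mu^+,y^+)=\tfrac m2\|y-y^\star\|^2+(1+\theta)\Phi(\mu^+)+\tfrac12|\mu^+-\mu^\star|^2-\theta\Phi_{y^\star}(\mu^+)+\tfrac{\eta(\theta+2)}2\|r\|^2.$$
Combining this identity with (12) yields
$$\begin{aligned}\mathbb EV^{y^\star}(\mu^+,y^+)\le{}&V^{y^\star}(\mu,y)+\theta\Phi(u)+\mathbb E\langle u-\mu^\star,\mu^+-\mu\rangle_L\\&-\theta\,\mathbb E\Phi_{y^\star}(\mu^+)+\tfrac{\eta(\theta+2)}2\mathbb E\|r\|^2-Q(u).\end{aligned}$$
Take $u=\mu^\star$, so that $\Phi(u)=0$. Bound $Q(\mu^\star)$ from below by Lemma 1 and use $\frac12\|r\|^2\le\Phi_{y^\star}(\mu^+)$. This proves Lemma 2. ∎

For general $u$, we drop $Q(u)$ and use $\eta(\theta+2)\le\frac75\theta$ to get
$$\mathbb EV^{y^\star}(\mu^+,y^+)\le V^{y^\star}(\mu,y)+\theta\Phi_y(u)+\mathbb E\langle u-\mu^\star,\mu^+-\mu\rangle_L+\tfrac25\theta\,\mathbb E\Phi_{y^\star}(\mu^+).\tag{13}$$
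Taking $u=\mu$ in (12) gives
$$\tfrac12\mathbb E|\mu^+-\mu|^2\le(1+\theta)\big(\Phi_y(\mu)-\mathbb E\Phi_y(\mu^+)\big).\tag{14}$$

## B Proof of Theorem 1

From now on, $\mathbb E_t$ is the expectation given the first $t$ epochs. Write $\Phi_t=\Phi_{y_t}$, $r_t=B\mu_t$ and $d_t=\operatorname{dist}(y_t)$.

### B.1 Auxiliary bounds

For $t\ge1$, let $H_t=\Phi_{\Pi y_{t-1}}(\mu_t)$. Lemma 2 gives
$$\omega\theta\,\mathbb EH_t\le\mathbb EV_{t-1}-\mathbb EV_t.\tag{15}$$
Since $\Pi$ is nonexpansive and $\eta\le1$, we have $\|y_t-\Pi y_{t-1}\|\le d_t+\|r_t\|$. Hence
$$\Phi_t(\mu_t)\le H_t+\tfrac12d_t^2+\tfrac32\|r_t\|^2.$$
By (3), it follows that
$$V_t\le\tfrac{m+1}2d_t^2+(4+1/a)H_t.\tag{16}$$

For any $y$, let $\hat y=(y+\Pi y)/2$ and let $b(y)$ minimize $\Phi_{\hat y}$. Then $\operatorname{dist}(\hat y)=\operatorname{dist}(y)/2$. Because $\Phi_y$ is affine in $y$, (3) gives
$$\Phi_y(b(y))+\tfrac a2|b(y)-\mu^\star|^2\le\Phi_y(b(y))+\Phi_{\Pi y}(b(y))=-2\Gamma(\hat y).\tag{17}$$

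### B.2 The cumulative error

**Lemma B.1.** *From every starting point, $\sum_{t\ge1}\mathbb E\min\{V_t,\bar V\}\le\frac K3V_0$.*

*Proof.* Fix $y^\star=\Pi y_0$ and translate both variables so that $\mu^\star=0$ and $y^\star=0$. With $H=\Phi_{y^\star}$, we then have $\Phi_y(\mu)=H(\mu)+\langle y,B\mu\rangle$. Put
$$U=V_0/\omega\ge V_0,\qquad p=\tfrac12\min\{\theta a,\eta\kappa\}\le\tfrac12,\qquad q=1-p .$$
Lemma 2, (3) and (7) give
$$\mathbb E\|y_t\|^2\le\frac{2U}{m-1},\quad \mathbb E|\mu_t|^2\le2U,\quad \theta\sum_{t\ge1}\mathbb EH(\mu_t)\le U,\quad p\sum_{t\ge1}\mathbb E|\mu_t|^2\le U.\tag{18}$$
Summing (13) shows that, for every adapted sequence $u_t\in\operatorname{dom}g$ and every $N$,
$$0\le\tfrac75U+\sum_{t<N}\mathbb E\big[\theta\Phi_t(u_t)+\langle u_t,\mu_{t+1}-\mu_t\rangle_L\big].\tag{19}$$

We first bound the sampling noise and then apply (19) twice. The first application shows that $y_t$ is close to a forecast of its own future. The second shows that this forecast is close to $Y^\star$.

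*Step 1: the sampling noise.* We claim that
$$\tfrac12\sum_{t\ge0}\mathbb E|\mu_{t+1}-\mathbb E_t\mu_{t+1}|^2\le5U.\tag{20}$$
Bound the term $t=0$ by $\frac12\mathbb E|\mu_1|^2$ and the other terms by (14). Since $\Phi_{t+1}(\mu_{t+1})=\Phi_t(\mu_{t+1})+\eta\|r_{t+1}\|^2$, the terms with $t<N$ total at most
$$\tfrac12\mathbb E|\mu_1|^2+(1+\theta)\,\mathbb E\Big[\Phi_1(\mu_1)-\Phi_N(\mu_N)+\eta\sum_{t=2}^N\|r_t\|^2\Big].$$
We have $\theta\le m$ and $\Phi_1(\mu_1)\le2H(\mu_1)+\frac12\|y_1\|^2$, so
$$\tfrac12|\mu_1|^2+(1+\theta)\Phi_1(\mu_1)\le V^{y^\star}(\mu_1,y_1)+2\theta H(\mu_1).$$
By (3) and (18), $-(1+\theta)\mathbb E\Phi_N(\mu_N)\le\frac{m+1}{m-1}U\le\frac32U$. By (3) and (6), $(1+\theta)\eta\|r_t\|^2\le\frac{12}5\theta H(\mu_t)$. The total is at most $(1+\frac32+\frac{12}5)U$, which proves (20).

*Step 2: the multiplier is close to its forecast.* Define the adapted sequences
$$u_t=\mathbb E_t\sum_{k\ge1}pq^{k-1}\mu_{t+k},\qquad v_t=\mathbb E_t\sum_{k\ge1}pq^{k-1}y_{t+k}.$$
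These series converge by (18). Jensen's inequality gives $u_t\in\operatorname{dom}g$ and
$$\theta\sum_{t\ge0}\mathbb EH(u_t)\le U,\qquad p\sum_{t\ge0}\mathbb E|u_t|^2\le U.\tag{21}$$
The multiplier update implies $v_t-y_t=(\eta/p)Bu_t$. Consequently,
$$\theta\Phi_t(u_t)=\theta H(u_t)+\tfrac{mp}2\big(\|v_t\|^2-\|y_t\|^2-\|v_t-y_t\|^2\big).$$
By Jensen's inequality and telescoping,
$$\sum_{t<N}\mathbb E\big(\|v_t\|^2-\|y_t\|^2\big)\le\sum_{k\ge1}pq^{k-1}k\,\sup_t\mathbb E\|y_t\|^2\le\frac{2U}{p(m-1)}.$$
Since $m/(m-1)\le5/4$, we obtain
$$\theta\sum_{t<N}\mathbb E\Phi_t(u_t)\le\tfrac94U-\tfrac{mp}2\sum_{t<N}\mathbb E\|v_t-y_t\|^2.\tag{22}$$

It remains to bound the inner products in (19). Put
$$\bar\mu_t=p\mu_t+qu_t,\qquad \psi_t(v)=\langle v,\mu_t\rangle_L+\tfrac12|v|^2.$$
Then $u_t=\mathbb E_t\bar\mu_{t+1}$, and therefore
$$\mathbb E\langle u_t,\mu_{t+1}\rangle_L=\mathbb E\langle\bar\mu_{t+1},\mu_{t+1}\rangle_L-\mathbb E\langle\bar\mu_{t+1}-u_t,\ \mu_{t+1}-\mathbb E_t\mu_{t+1}\rangle_L .$$
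Apply Young's inequality and $\mathbb E|\bar\mu_{t+1}-u_t|^2=\mathbb E|\bar\mu_{t+1}|^2-\mathbb E|u_t|^2$ to get
$$\mathbb E\langle u_t,\mu_{t+1}-\mu_t\rangle_L\le\mathbb E\psi_{t+1}(\bar\mu_{t+1})-\mathbb E\psi_t(u_t)+\tfrac12\mathbb E|\mu_{t+1}-\mathbb E_t\mu_{t+1}|^2 .$$
The function $\psi_t$ is convex and bounded below by $-\frac12|\mu_t|^2$. Hence $-\psi_0(u_0)\le U$ and
$$\psi_t(\bar\mu_t)-\psi_t(u_t)\le p\big(\psi_t(\mu_t)-\psi_t(u_t)\big)\le2p|\mu_t|^2.$$
All the series involved converge absolutely by (18) and (21). Summing over $t$ and using (20),
$$\sum_{t\ge0}\mathbb E\langle u_t,\mu_{t+1}-\mu_t\rangle_L\le U+2U+5U=8U.$$
Insert (22) into (19) and let $N\to\infty$. Since $\frac75+\frac94+8<12$,
$$\tfrac{mp}2\sum_{t\ge0}\mathbb E\|v_t-y_t\|^2\le12U.\tag{23}$$

*Step 3: the forecast is close to $Y^\star$.* Let $D(y)=\min\{\operatorname{dist}(y),R\}$, and define
$$\bar y_s=py_s+qv_s=\mathbb E_s\sum_{k\ge0}pq^ky_{s+k},\qquad b_s=b(\bar y_s).$$
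By (17) and (4),
$$\Phi_{\bar y_s}(b_s)+\tfrac a2|b_s|^2\le-\tfrac\kappa4D(\bar y_s)^2.\tag{24}$$

Fix $J$ and apply (19) to the adapted sequence $\tilde u_t=\sum_{s\le\min\{t,J\}}pq^{t-s}b_s$. This is a convex combination of the points $b_s$ and $\mu^\star=0$. Since $\Phi_t(0)=0$,
$$\Phi_t(\tilde u_t)\le\sum_{s\le\min\{t,J\}}pq^{t-s}\Phi_t(b_s).$$
For each $s$ we have the absolutely convergent series
$$\sum_{t\ge s}pq^{t-s}\,\mathbb E_s\Phi_t(b_s)=\Phi_{\bar y_s}(b_s),\qquad\sum_{t\ge s}q^{t-s}\,\mathbb E_s(\mu_{t+1}-\mu_t)=u_s-\mu_s.$$
Letting $N\to\infty$ in (19) therefore gives
$$0\le\tfrac75U+\sum_{s\le J}\mathbb E\big[\theta\Phi_{\bar y_s}(b_s)+p\langle b_s,u_s-\mu_s\rangle_L\big].$$
As $p\le\theta a/2$,
$$p\langle b_s,u_s-\mu_s\rangle_L\le\tfrac{\theta a}2|b_s|^2+\tfrac p2\big(|u_s|^2+|\mu_s|^2\big).$$
By (18) and (21), the expectations of the last term sum to at most $U+pU\le\frac32U$. Now use (24) and $\theta\kappa/4\ge mp/2$, and let $J\to\infty$:
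$$\tfrac{mp}2\sum_{s\ge0}\mathbb ED(\bar y_s)^2\le3U.\tag{25}$$

*Step 4: conclusion.* The function $D$ is 1-Lipschitz and $\|\bar y_t-y_t\|\le\|v_t-y_t\|$. Thus $D(y_t)^2\le3D(\bar y_t)^2+\frac32\|v_t-y_t\|^2$. By (23) and (25),
$$\tfrac{mp}2\sum_{t\ge0}\mathbb ED(y_t)^2\le27U.$$
Considering the cases $d_t\le R$ and $d_t>R$ separately, (16) gives
$$\min\{V_t,\bar V\}\le\tfrac{m+1}2D(y_t)^2+(4+1/a)H_t.$$
Moreover, $\theta\sum_{t\ge1}\mathbb EH_t\le U$ by (15), and $p(4+1/a)/\theta\le\frac2m+\frac12\le\frac9{10}$. Hence
$$p\sum_{t\ge1}\mathbb E\min\{V_t,\bar V\}\le\big(\tfrac65\cdot27+\tfrac9{10}\big)U\le\tfrac{100}3U .$$
Since $\theta a=\pi T$, we have $K=100/(\omega p)$, and the lemma follows. ∎

### B.3 From the cumulative error to the rate

The pairs $(\mu_t,y_t)$ form a time-homogeneous Markov chain, so Lemma B.1 applies from every epoch. Since $K\ge200$, we have $1+eK/3\le K$.

(a) The bound on the probability of $\Omega$ is the maximal inequality for nonnegative supermartingales. The process
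$$Z_t=V_t\,\mathbf 1\{V_0,\dots,V_t\le\bar V\}$$
is also a nonnegative supermartingale, and $V_t\mathbf 1_\Omega\le Z_t\le\min\{V_t,\bar V\}$. By Lemma B.1,
$$k\,\mathbb E_tZ_{t+k}\le\sum_{j=1}^k\mathbb E_tZ_{t+j}\le\tfrac K3Z_t.$$
With $k=\lceil eK/3\rceil\le K$, this gives $\mathbb EZ_t\le e^{-\lfloor t/k\rfloor}V_0\le e^{1-t/K}V_0$.

(b) Start from a state with potential at most $v\le\bar V$, and let $N$ be the first epoch with potential at most $v/e$. Then
$$(N-1)\,v/e\le\sum_{t\ge1}\min\{V_t,\bar V\},$$
so $\mathbb EN\le1+eK/3\le K$. Apply this successively to the levels $v=e^{-j}V_0$, using the strong Markov property.

(c) Lemma B.1 implies that $V_t\to0$ almost surely. Hence almost surely one of the events $\Omega_s=\{V_t\le\bar V\text{ for all }t\ge s\}$ occurs. Part (a), applied from epoch $s$, shows that
$$\sum_te^{t/K'}\,\mathbb E[V_t\mathbf 1_{\Omega_s}]<\infty\qquad\text{for every }K'>K.$$
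Thus $e^{t/K'}V_t\to0$ almost surely. Let $K'$ decrease to $K$ along a sequence. ∎

## C Proofs of Corollaries 2 and 3 and Proposition 1

### C.1 Proof of Corollary 2

By (8) and (3),
$$\Delta(z,y_t)+\Gamma(y_t)=\Phi_t(z)+2\Gamma(y_t)\le\Phi_t(\mu_t)+d_t^2\le V_t.$$

Let $G=\Phi_{\Pi y_t}-\frac12\|B\cdot\|^2$. This function is nonnegative and vanishes at $\mu^\star$. Minimizing over the vector $y_t-\Pi y_t$ in the definition of $V_t$ gives
$$V_t\ge G(\mu_t)+\tfrac12\big(1-\tfrac1m\big)\|r_t\|^2.$$
This proves the bound on $\|A\mu_t\|^2=\rho\|r_t\|^2$.

For (2), put $w^\star=w(\mu^\star)$ and $e=w(\mu_t)-w^\star$. The function $G-\frac1{2\lambda}\|\Psi\cdot\|^2$ is convex and $\mu^\star$ minimizes $G$. Therefore $V_t\ge G(\mu_t)\ge\frac\lambda2\|e\|^2$.

Since $\ell+\Psi^\top w^\star=-\nabla f(\mu^\star)$, the maximum defining $P(w^\star)$ is attained at $\mu^\star$. As $\lambda w^\star+\Psi\mu^\star=0$, the point $w^\star$ minimizes $P$. Strong convexity of $g$ then gives
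$$P(w^\star+e)-P(w^\star)\le\tfrac\lambda2\|e\|^2+\max_v\Big\{\langle e,\Psi v\rangle-\tfrac12\sum_c\sigma_c\|v_c\|^2\Big\}.$$
Finally, $\|\Psi v\|^2/\lambda\le n\sum_cL_c\|v_c\|^2\le\pi^{-1}\sum_c\sigma_c\|v_c\|^2$. The maximum is thus at most $\lambda\|e\|^2/(2\pi)$. ∎

### C.2 Proof of Corollary 3

The augmented dual function is the Moreau envelope of $d_\infty$ (Rockafellar, 1976):
$$\Gamma(-\sqrt\rho\,\xi)=\min_{\xi'}\big\{d_\infty(\xi')-\min d_\infty+\tfrac\rho2\|\xi'-\xi\|^2\big\}.$$
The truncated distance $s(\xi)=\min\{\operatorname{dist}(\xi,\arg\min d_\infty),R'\}$ is 1-Lipschitz. The right side is therefore at least
$$\min_{s'}\big\{\tfrac\nu2s'^2+\tfrac\rho2(s'-s(\xi))^2\big\}=\frac{\nu\rho}{2(\nu+\rho)}s(\xi)^2,$$
which is (4) with the stated constants.

We have $1/\pi\le n(1+\alpha+\beta/\rho)$ and $1/\kappa=1+\rho/\nu$. Substitute these into Corollary 1. ∎

### C.3 Proof of Proposition 1

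Here $C$ and $c$ denote positive constants that may change from line to line. They depend on the instance and the parameters, but not on the starting point.

*Bounded increments.* The uniform marginals $\mu^\circ$ satisfy $B\mu^\circ=0$. There is $\varepsilon>0$ such that $\mu^\circ-\varepsilon(\mu-\mu^\circ)\in\operatorname{dom}g$ for all $\mu\in\operatorname{dom}g$. Evaluating the inequality $F-F(\mu^\star)+\langle y^\star,B\,\cdot\rangle\ge0$ at this point gives $\langle y^\star,B\mu\rangle\le C$.

Thus $0\le\Phi_{y^\star}(\mu)\le C$ on $Y^\star\times\operatorname{dom}g$, and $|V_t-\frac m2d_t^2|\le C(1+d_t)$. It follows that $|\sqrt{V_t}-\sqrt{m/2}\,d_t|\le C$. Since the residuals are bounded,
$$\big|\sqrt{V_{t+1}}-\sqrt{V_t}\big|\le C.\tag{26}$$

*Drift over two epochs.* Apply (13) to the second epoch, with $y^\star=\Pi y_1$ and $u=b(y_1)$. Young's inequality, (17), (3) and (15) give
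$$2\theta\,\mathbb E\Gamma(\hat y_1)\le\mathbb E(V_1-V_2)+\frac{\mathbb E|\mu_2-\mu_1|^2}{2\theta a}+\tfrac25\theta\,\mathbb EH_2\le C(V_0-\mathbb EV_2).$$
Let $s=\sqrt{1+V_0}$, so that $1+d_1\le Cs$. By (5), (15) and (16),
$$\mathbb EV_2\le\mathbb EV_1\le Cs\,(V_0-\mathbb EV_2).$$
Rearranging,
$$\mathbb EV_2\le V_0-cV_0/s.\tag{27}$$

*An exponential potential.* For $0<\zeta\le1$, let $\chi(v)=e^{\zeta\sqrt{1+v}}-e^\zeta$. Then $\chi'(V_0)=\zeta e^{\zeta s}/(2s)$. By (26), $\chi''\le C\zeta^2e^{\zeta s}/s^2$ between $V_0$ and $V_2$, and
$$\mathbb E(V_2-V_0)^2\le C\,\mathbb E(V_0+V_2)\le CV_0.$$
Taylor's formula and (27) give
$$\mathbb E\chi(V_2)\le\chi(V_0)-(c\zeta-C\zeta^2)\,e^{\zeta s}V_0/s^2,$$
with constants independent of $\zeta$. Also,
$$\chi(V_0)\le e^{\zeta s}\min\{1,V_0\}\le2e^{\zeta s}V_0/s^2.$$
For small $\zeta$, there is therefore $c'\in(0,1)$ such that $\mathbb E\chi(V_2)\le(1-c')\chi(V_0)$ from every starting point.

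Since $\chi(v)\ge\zeta^2v/2$, iteration gives $\mathbb EV_{2t}\le2\zeta^{-2}(1-c')^t\chi(V_0)$. The bound for odd epochs follows from Lemma 2. ∎

## D Proof of Theorem 2

Take $\rho=1$, $f=0$ and $L_c=1$. Each block is $\mu_c=(x,x',x'')\in\mathbb R^3$, with constraints $x'=x''=0$, multipliers $(y',y'')$, and
$$g_c(\mu_c)=\tfrac\sigma2(x^2+x'^2)+\tfrac{\bar\sigma}2x''^2,\qquad\frac1{1+\sigma}=1-n\pi,\qquad\frac1{1+\bar\sigma}=\kappa.$$
Then $\sigma\le1\le\bar\sigma$, so the inner rate is exactly $\pi$. Each block contributes $\frac12\big((1-n\pi)y'^2+\kappa y''^2\big)$ to $\Gamma$, so the growth constant is exactly $\kappa$. When a block is drawn, it is updated as
$$x\leftarrow(1-n\pi)x,\qquad x'\leftarrow-(1-n\pi)y',\qquad x''\leftarrow-\kappa y''.$$

We follow one block and start every unspecified variable at zero. In each epoch, independently, this block is drawn at least once with probability $p=1-q\le T/n$.

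*(a)* Start with $y'=1$ and $x'=-(1-n\pi)$, and put $\zeta=(1-n\pi)\eta$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the later epochs in which the block is drawn. The gaps $G_j=t_{j+1}-t_j$ are independent geometric variables with mean $1/p$ and second moment $(1+q)/p^2$. The coordinate $x'$ does not change between draws, so
$$y'_{t_{j+1}}=(1-\zeta G_j)\,y'_{t_j}.$$
The hypothesis $\zeta>2p/(1+q)$ is equivalent to $\mathbb E(1-\zeta G_0)^2>1$. By monotone convergence, there is $s<1$ with $\mathbb E[s^{G_0}(1-\zeta G_0)^2]>1$. Therefore
$$\sum_ts^t\,\mathbb E(y'_t)^2\ge\sum_j\big(\mathbb E[s^{G_0}(1-\zeta G_0)^2]\big)^j=\infty .$$
Since $\mathcal E_t\ge\frac14\mathbb E(y'_t)^2$, we obtain $\limsup_t\mathcal E_t^{1/t}\ge1/s>1$.

*(b)* By (a), we may assume that $(1-n\pi)\eta\le2p/(1+q)$. This implies $\eta\le4p$.

First start with $x=1$. After $k$ clique updates, $\mathbb Ex=(1-\pi)^k$. By Jensen's inequality,
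$$\mathcal E_t\ge\tfrac\sigma2(1-\pi)^{2tT}\ge\tfrac\sigma2e^{-4\pi tT}.$$

Next, in each epoch the mean of $(x'',y'')$ is multiplied by
$$\begin{pmatrix}q&-p\kappa\\ \eta q&1-\eta p\kappa\end{pmatrix}.$$
The characteristic polynomial of this matrix is $(s-1)(s-q)+\eta p\kappa s$. It is positive at $s=1$. At $s=1-2\eta\kappa$, it is at most $\eta\kappa(4\eta\kappa-p)\le0$.

There is thus a real eigenvalue at least $1-2\eta\kappa\ge\frac12$. Its eigenvector has $y''\ne0$ because $q>0$. Starting from this eigenvector, scaled so that $y''=1$, we get
$$\mathcal E_t\ge\tfrac\kappa2(1-2\eta\kappa)^{2t}\ge\tfrac\kappa2e^{-8\eta\kappa t}\ge\tfrac\kappa2e^{-32\kappa tT/n}.$$
The slower of these two starting points gives (b). ∎
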